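# Conditional Quantiles of Smooth Generators: Pointwise Minimax Rates and the Noise Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how accurately a conditional quantile can be estimated at a given interior covariate value when a scalar response is produced by a $\beta$-Hölder generator, $\beta\ge1$. The covariate is $d$-dimensional, with density bounded above and below, and the noise is uniform on $[0,1]^m$. If $m\ge d$, the minimax rate is $n^{-1/(d+2)}$ for every $\beta$. If $m<d$, the risk is at least of order $n^{-2/(d+m+3)}$ for every $\beta$. A generative least squares estimator attains this bound up to a factor $n^\delta$, for any $\delta>0$, once $\beta$ is large enough in terms of $(d,m,\delta)$. If the conditional densities are also bounded, $m\ge d+2$, and the bounds defining the class are large enough, the minimax rate is $n^{-\beta/(2\beta+d)}+n^{-1/(d+1)}$.

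**Keywords:** Conditional generator, conditional quantile, minimax lower bound, noise dimension, oscillatory integrals.

## 1 Introduction

A conditional generator represents a response as $Y=g^*(X,\eta)$, where $\eta$ is noise with a known law. One of its main uses is interval prediction. Given a covariate value $x$, one simulates from the fitted generator at $x$ and reports two quantiles.

Song et al. (2023) introduced Wasserstein generative regression and used it in this way. Assuming that $g^*$ is Hölder smooth, they bounded the integrated regression error and the joint Wasserstein error. They attributed their slow rates to the dimension of the noise, asked whether their bounds can be improved, and proposed extending the method to conditional quantiles. We ask what their smoothness assumption can guarantee, for any method, about a quantile at a given $x$.

Minimax rates for conditional distributions have since been obtained by Schmidt-Hieber and Zamolodtchikov (2024), Tang and Yang (2025) and Park et al. (2026). These works impose regularity on the conditional law and integrate the loss over the covariate. Fast rates for quantiles are known when the quantile function itself is smooth (Chaudhuri, 1991; Chai et al., 2026; Ding et al., 2026). A smooth generator, however, need not be monotone in the noise, and its quantile function may be only Lipschitz. Hoderlein and Mammen (2007) studied identification in such nonmonotone models. We know of no earlier pointwise minimax rates for smooth generators.

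Our results are governed by the effective dimension
$$
\kappa=\kappa(d,m)=\begin{cases}(d+m-1)/2,& m<d,\\ d,& m\ge d.\end{cases}
$$
They concern a scalar response and uniform noise.

First, no estimator has worst-case pointwise error of smaller order than $n^{-1/(2+\kappa)}$, however smooth the generator is. The conditional mean, by comparison, is estimable at rate $n^{-\beta/(2\beta+d)}$ for every $m$ (Stone, 1980).

Second, the exponent is exact for every $\beta\ge1$ when $m\ge d$, and in the limit of large $\beta$ when $m<d$. In that limit, each noise coordinate makes the problem strictly harder until there are $d$ of them. For $d=5$, the exponents are $2/9$, $1/5$, $2/11$, $1/6$ and $1/7$ for $m=1,2,3,4$ and $m\ge5$.

Third, the obstruction persists without atoms. For $m\ge d+2$, bounded conditional densities improve the limiting exponent only from $1/(d+2)$ to $1/(d+1)$.

The lower bounds use the familiar device of moment matching (Lepski et al., 1999). The upper bound for $m<d$ rests on an inequality that bounds an oscillatory integral at a point by its $L^2$ norms. Related bounds for fixed types of caustics appear in Duistermaat (1974) and Gomes and Wunsch (2020). Here the phase may be arbitrarily degenerate, and two integrals may nearly cancel. We handle degeneracy by Yomdin's method of polynomial approximation (Yomdin and Comte, 2004), with derivative bounds in the manner of Gromov (1987) and Kurdyka and Pawłucki (1997).

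Section 2 describes the model and the estimator, Section 3 states the results, and Section 4 discusses their scope. All proofs are in the appendices.

## 2 Method

### 2.1 Conditional generator

We observe $n$ independent copies of $(X,Y)$, where $Y=g^*(X,\eta)\in\mathbb R$.

**Condition 1.** $X$ has a fixed density on $\mathcal X=[-1,1]^d$, bounded above and away from zero.

**Condition 2.** $\eta$ is uniform on $[0,1]^m$ and independent of $X$.

**Condition 3.** $g^*$ belongs to the Hölder ball $\mathcal G_\beta=\mathcal H^\beta(\mathcal X\times[0,1]^m,B)$, where $\beta\ge1$ and $B>0$. That is, its derivatives of order at most $k=\lceil\beta\rceil-1$ are bounded by $B$, and those of order $k$ are $(\beta-k)$-Hölder with constant $B$.

This is a special case of the data model of Song et al. (2023), so our lower bounds apply to that model. Our estimators do not use the density of $X$.

Fix $\tau\in(0,1)$. Put $F_g(y|x)=P\{g(x,\eta)\le y\}$ and $Q_g(x)=\inf\{y:F_g(y|x)\ge\tau\}$. We take the origin as the point of interest and study
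$$
\mathcal R_n(\mathcal G)=\inf_{\hat Q}\sup_{g^*\in\mathcal G}\mathbb E|\hat Q-Q_{g^*}(0)|.
$$
Constants $c,C>0$ may depend on all fixed parameters, but not on $n$ or the generators. Throughout, $n$ is sufficiently large.

### 2.2 Objective function

Song et al. apply least squares to $Y$. We apply it to $e^{i\zeta Y}$ over a range of frequencies. Let
$$
\Psi_g(x,\zeta)=\mathbb E_\eta e^{i\zeta g(x,\eta)},
$$
and let $\pi_n$ be the probability on $[-n,n]$ with density proportional to $(1+|\zeta|)^{-1}$. By the Kolmogorov–Tikhomirov entropy bound, $\mathcal G_\beta$ contains an $n^{-2}$-net $\mathcal N$ in the supremum norm with $\log|\mathcal N|\le Cn^{2(d+m)/\beta}$. Define
$$
\hat g\in\arg\min_{g\in\mathcal N}\frac1n\sum_{j=1}^n\int|e^{i\zeta Y_j}-\Psi_g(X_j,\zeta)|^2\,\pi_n(d\zeta).\tag{1}
$$
This is a kernel score (Gneiting and Raftery, 2007). It gives more weight to high frequencies than the energy score used by Chai et al. (2026).

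## 3 Error analysis and convergence

### 3.1 Error decomposition

For $g,g'\in\mathcal G_\beta$, write $\Gamma=\Psi_g-\Psi_{g'}$.

**Lemma 1.** *Under Conditions 2 and 3, the following hold for all $x\in\mathcal X$.*

*(a) For $0<s\le1$, we have $F_g(Q_g(x)+s|x)\ge\tau+cs$ and $F_g(Q_g(x)-s|x)\le\tau-cs$.*

*(b) For fixed $\delta\in(0,1)$ and all $\Lambda\ge1$,*
$$
|Q_g(x)-Q_{g'}(x)|\le C\Lambda^{-1+\delta}+C\int_{-\Lambda}^{\Lambda}\frac{|\Gamma(x,\zeta)|}{1+|\zeta|}\,d\zeta .
$$

The objective (1) controls $\Gamma$ on average over $x$. The next result turns this into control at one point. Let $\|\cdot\|$ denote the norm of $L^2(\mathcal X)$.

**Proposition 1.** *Let $m<d$ and $\delta>0$. There is $\beta_0=\beta_0(d,m,\delta)$ such that, for $\beta\ge\beta_0$, all $g,g'\in\mathcal G_\beta$ and all $\lambda\ge1$,*
$$
|\Gamma(0,\lambda)|\le C\lambda^{\kappa/2+\delta}\{\|\Gamma(\cdot,\lambda)\|+H_\lambda\}+C\lambda^{-4},
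\qquad
H_\lambda^2=\int_{-\lambda^2}^{\lambda^2}\frac{\|\Gamma(\cdot,\zeta)\|^2}{1+|\zeta|}\,d\zeta .
$$

For a general function with frequencies of order $\lambda$, Bernstein's inequality gives the factor $\lambda^{d/2}$. The gain here comes from having only $m$ variables of integration.

### 3.2 Non-asymptotic error bounds

**Theorem 1.** *Under Conditions 1–3, for all $d,m\ge1$ and $\beta\ge1$,*
$$
\mathcal R_n(\mathcal G_\beta)\ge c\,n^{-1/(2+\kappa)}.
$$
*The bound is witnessed by pairs of $C^\infty$ generators whose derivatives of each order are bounded uniformly in $n$.*

**Theorem 2.** *Suppose Conditions 1–3 hold.*

*(a) For all $m$ and $\beta\ge1$, we have $\mathcal R_n(\mathcal G_\beta)\le Cn^{-1/(d+2)}$. Hence $\mathcal R_n(\mathcal G_\beta)\asymp n^{-1/(d+2)}$ when $m\ge d$.*

*(b) Let $m<d$ and $\delta>0$. If $\beta$ is large enough in terms of $(d,m,\delta)$, the estimator (1) satisfies*
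$$
\sup_{g^*\in\mathcal G_\beta}\mathbb E|Q_{\hat g}(0)-Q_{g^*}(0)|\le Cn^{-2/(d+m+3)+\delta}.
$$

The proof also gives, for all $m$ and $\beta\ge1$,
$$
\mathbb E\int|Q_{\hat g}-Q_{g^*}|^2\,dP_X\le Cn^{-1+2(d+m)/\beta}\log^2n.\tag{2}
$$
For very smooth generators, the quantile is therefore estimable at almost the parametric rate on average, although no estimator comes close to that rate at a prescribed point.

The generators in Theorem 1 have atoms at $x=0$. To exclude these, let $\mathcal G_{\beta,M}$ consist of those $g\in\mathcal G_\beta$ for which $g(x,\eta)$ has a density bounded by $M$ for every $x$.

**Theorem 3.** *Under Conditions 1–3, for all $m$ and $\beta\ge1$,*
$$
\mathcal R_n(\mathcal G_{\beta,M})\le C\{n^{-\beta/(2\beta+d)}+n^{-1/(d+1)}\}.
$$
*If $m\ge3$, $M\ge2$ and $B$ is large enough in terms of $(d,m,\beta,\tau)$, then*
$$
\mathcal R_n(\mathcal G_{\beta,M})\ge c\{n^{-\beta/(2\beta+d)}+n^{-1/(1+\kappa(d,m-2))}\}.
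$$
*The two bounds match when $m\ge d+2$.*

In the matching case with $d\ge2$, smoothness beyond $\beta=d/(d-1)$ does not improve the rate.

## 4 Conclusions

The noise dimension does not limit the rate for the conditional mean, but it does limit the rate for the endpoints of a prediction interval at a given covariate value. The lower bound holds for every loss function and network architecture. Faster worst-case guarantees need further assumptions, such as smoothness of the quantile function.

We have not determined the exact rate for $m<d$ at a fixed $\beta>1$, or under bounded densities for $m<d+2$ in general. The estimator (1) establishes attainability and is not computationally efficient.

# Appendices

We write $\mathbb B(z,r)$ for a Euclidean ball. The cutoff $\phi:\mathbb R^d\to[0,1]$ is smooth, supported in $\mathbb B(0,1)$, and equal to one on $\mathbb B(0,1/2)$.

## A Proof of Lemma 1

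(a) Let $L\ge1$ be a Lipschitz constant of $g(x,\cdot)$ in the maximum norm, and put $t=s/(2L)$. For compact $A\subset[0,1]^m$, the set $(1-t)A+t[0,1]^m$ lies in the cube and within distance $t$ of $A$. By the Brunn–Minkowski inequality, its volume is at least $|A|^{1-t}$.

Apply this to $\{g(x,\cdot)\le Q_g(x)\}$ and $\{g(x,\cdot)\ge Q_g(x)\}$. We get
$$
F_g(Q_g(x)+s|x)\ge\tau^{1-t},\qquad 1-F_g(Q_g(x)-s|x)\ge(1-\tau)^{1-t},
$$
which imply (a).

(b) Put $\varepsilon=\Lambda^{-1+\delta}$ and $y=Q_g(x)$. Choose a smooth $f:\mathbb R\to[0,1]$ that equals one on $[-B-1,y]$ and vanishes outside $[-B-2,y+\varepsilon]$. Take $f'$ to consist of two rescaled copies of a fixed bump. Then, for every $J$,
$$
|\hat f(\zeta)|\le C_J(1+|\zeta|)^{-1}(1+\varepsilon|\zeta|)^{-J}.
$$
By Fourier inversion,
$$
\tau\le F_g(y|x)\le F_{g'}(y+\varepsilon|x)+C\int|\hat f(\zeta)\Gamma(x,\zeta)|\,d\zeta .
$$
For $J\ge1/\delta$, the range $|\zeta|>\Lambda$ contributes $O(1/\Lambda)$. Part (a) for $g'$, together with $|Q_g-Q_{g'}|\le2B$, gives the required bound on $Q_{g'}(x)-y$. Now exchange $g$ and $g'$. ∎

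## B Proofs of the main theorems

We use Le Cam's two-point bound (Tsybakov, 2009, Theorem 2.2). If two laws of one observation have $\chi^2$-divergence at most $C/n$, and their parameters differ by $t$, then the minimax absolute error is at least $ct$.

### Proof of Theorem 1

*Step 1. Construction.* Define $v:\mathcal X\to\mathbb R^m$ by
$$
v(x)=\begin{cases}(x_1,\dots,x_{m-1},\,x_m^2+\dots+x_d^2),&m<d,\\(x,0,\dots,0),&m\ge d.\end{cases}
$$
In both cases,
$$
P\{|v(X)|\le s\}\le Cs^\kappa\qquad(s>0).\tag{3}
$$

Let $K=d+2$. Choose disjoint closed balls $\mathbb B(z_j,5r)$, $0\le j\le K$, in the open cube, with centers differing only in the first coordinate. Ball $0$ lies in $\{\eta_1<\tau\}$ and the others lie in $\{\eta_1>\tau\}$. Let $\chi_j$ be a smooth cutoff with values in $[0,1]$, supported in ball $j$ and equal to one on $\mathbb B(z_j,4r)$. With $a_j=2j-1$ and small $t>0$, put
$$
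g_0(x,\eta)=\Big(1-\sum_j\chi_j(\eta)\Big)(\eta_1-\tau)+\sum_j\chi_j(\eta)\{ta_j+v(x)\cdot(\eta-z_j)\}.
$$

Let $\psi$ be a smooth radial probability density supported in $\mathbb B(0,r)$, and set
$$
u(\eta)=\sum_{j=0}^K(-1)^j\binom Kj\psi(\eta-z_j).
$$
The integral of $u$ over $\eta_1$ vanishes. Hence the map $S$ that adds $t\int_0^{\eta_1}u(s,\eta_2,\dots,\eta_m)\,ds$ to the first coordinate is a diffeomorphism of the cube, and $S^{-1}(\eta)$ has density $1+tu$.

Put $g_1(x,\eta)=g_0(x,S^{-1}(\eta))$. Each derivative of $g_0$ and $g_1$ is bounded uniformly in small $t$. Multiplying both by a fixed constant places them in $\mathcal G_\beta$, and affects only constants below.

*Step 2. Separation.* At $x=0$, we have $g_0\le-t$ on ball $0$ and $g_0\ge t$ on the other balls. Thus $\{g_0(0,\cdot)\le y\}=\{\eta_1\le\tau+y\}$ for $|y|<t$. For such $y$,
$$
F_{g_0}(y|0)=\tau+y,\qquad F_{g_1}(y|0)=\tau+y+t.
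$$
So $Q_{g_0}(0)=0$ and $Q_{g_1}(0)\le-t$.

*Step 3. Divergence.* Let $\chi^2(x)$ be the divergence of the conditional law under $g_1$ from that under $g_0$. Data processing gives $\chi^2(x)\le t^2\int u^2$.

Suppose that $\sigma=|v(x)|\ge2Kt/r$, and let $\psi_1$ be the one-dimensional marginal of $\psi$. The difference of the conditional laws has density
$$
\frac t\sigma\sum_j(-1)^j\binom Kj\psi_1\Big(\frac{y-ta_j}\sigma\Big).
$$
This is a $K$th finite difference, so it is at most $C(t/\sigma)^{K+1}$ in absolute value. It vanishes for $|y|>2r\sigma$. On $|y|\le2r\sigma$, the ball $\mathbb B(z_0,4r)$ alone gives the law under $g_0$ a density of at least $c/\sigma$. Therefore, for all $x$,
$$
\chi^2(x)\le Ct^2\min\{1,(t/|v(x)|)^{2K}\}.
$$
Summing over dyadic values of $|v|$ and using (3) gives $\mathbb E\chi^2(X)\le Ct^{2+\kappa}$. Take $t=n^{-1/(2+\kappa)}$. ∎

### Proof of Theorem 2

(a) This is the usual local quantile argument. Let $h=n^{-1/(d+2)}$. Take the empirical $\tau$-quantile of the $k$ responses with $|X_i|\le h$, or zero if $k=0$. Replacing each such $Y_i$ by $g^*(0,\eta_i)$ changes it by at most $Ch$. After this replacement, Lemma 1(a) and Hoeffding's inequality bound its expected error, given the design, by $C(1+k)^{-1/2}$. Finally, $\mathbb E(1+k)^{-1/2}\le C(nh^d)^{-1/2}=Ch$.

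(b) Let $\mathcal D(g)=\iint|\Psi_g-\Psi_{g^*}|^2\,d\pi_n\,dP_X$. The loss of $g$ in (1) minus that of $g^*$ is bounded by $4$, has mean $\mathcal D(g)$, and has second moment at most $16\mathcal D(g)$.

By Bernstein's inequality, with probability at least $1-e^{-z}$, its empirical mean is within $\mathcal D(g)/2+C(\log(2|\mathcal N|)+z)/n$ of $\mathcal D(g)$ for all $g\in\mathcal N$. Since $\min_{\mathcal N}\mathcal D\le n^{-2}$,
$$
\mathbb E\mathcal D(\hat g)\le Cn^{-1+2(d+m)/\beta}.\tag{4}
$$
Lemma 1(b), with $\Lambda=n$ and $\delta=1/2$, now gives (2).

Next take $\Lambda=n^{1/(2+\kappa)}$ and $\Gamma=\Psi_{\hat g}-\Psi_{g^*}$. For $|\zeta|\le\Lambda^{1/4}$, integrate $\Gamma(\cdot,\zeta)$ against a compactly supported kernel of bandwidth $h=\Lambda^{-1/2}$ that reproduces cubic polynomials. This gives
$$
|\Gamma(0,\zeta)|\le Ch^{-d/2}\|\Gamma(\cdot,\zeta)\|+Ch^4(1+|\zeta|)^4\le C\Lambda^{\kappa/2}\|\Gamma(\cdot,\zeta)\|+C/\Lambda,
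$$
because $\kappa\ge d/2$. For $\Lambda^{1/4}<|\zeta|\le\Lambda$, use Proposition 1 and complex conjugation. Since $\Lambda^2\le n$, Lemma 1(b) and the Cauchy–Schwarz inequality give
$$
|Q_{\hat g}(0)-Q_{g^*}(0)|\le C\Lambda^{\delta}(\log n)^2\{\Lambda^{-1}+\Lambda^{\kappa/2}\mathcal D(\hat g)^{1/2}\}.
$$
Apply (4), noting that $\Lambda^{\kappa/2}n^{-1/2}=\Lambda^{-1}=n^{-2/(d+m+3)}$. For large $\beta$, the remaining factors are $O(n^\delta)$. ∎

### Proof of Theorem 3

*Step 1. The first lower bound.* Compare $g_0=\eta_1$ with $g_1=\eta_1+h^\beta\phi(x/h)\psi_2(\eta_1)$, where $\psi_2\in C_c^\infty(0,1)$ and $\psi_2(\tau)=1$. For small $h$, both are increasing in $\eta_1$, with conditional densities $1+O(h^\beta)$ on $[0,1]$. The quantiles at zero differ by $h^\beta$, and the divergence is $O(h^{2\beta+d})$. Take $h=n^{-1/(2\beta+d)}$.

*Step 2. The second lower bound.* Write $\eta=(\eta',\eta'')\in[0,1]^2\times[0,1]^{m-2}$ and $\kappa'=\kappa(d,m-2)$. Construct $v,\chi_j,u$ as in Theorem 1, in the variable $\eta''$. Take $r$ so small that the balls have total volume at most $\min(\tau,1-\tau)/4$. Put
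$$
g_0=|\eta'|^2+\Big(1-\sum_j\chi_j\Big)\ell+\sum_j\chi_j\{ta_j+v(x)\cdot(\eta''-z_j)\}.
$$
The density of $|\eta'|^2$ equals $\pi/4$ on $(0,1)$, and is continuous, positive and at most $\pi/4$ on $(0,2)$. By continuity, some $\ell\in[-3,0]$ gives $F_{g_0}(-t/2|0)=\tau$. Then $Q_{g_0}(0)=-t/2$ by Lemma 1(a).

The bound on the volume of the balls implies
$$
\tau/2\le P\{|\eta'|^2+\ell\le-t/2\}\le(1+\tau)/2 .
$$
Hence, for every $x$, the complement of the balls contributes a density of at least $c_0$ on $[-c_0,c_0]$, where $c_0$ depends only on $\tau$.

Let $\psi_0\ge0$ be smooth, supported in $[-r,r]$, and equal to one near zero. Obtain $g_1$ as before, by changing the noise density to $1+c_1\psi_0(|\eta'|^2)u(\eta'')$. The fixed constant $c_1>0$ is chosen to keep this density in $[1/2,3/2]$. Both generators have conditional densities at most $2$.

At $x=0$, only ball $0$ affects the change in mass below $-t/2$. Thus $F_{g_1}(-t/2|0)=\tau+c_1\pi t/8$, and the quantiles differ by at least $ct$.

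For small fixed $r$ and small $t$, the difference of the conditional laws is supported in $[-c_0,c_0]$. Its Fourier transform is bounded by
$$
C\min(1,|t\zeta|)^K(1+|\zeta|)^{-1}|\hat\psi(\zeta v(x))|.
$$
By (3), $\mathbb E|\hat\psi(\zeta v(X))|^2\le C(1+|\zeta|)^{-\kappa'}$. Plancherel's identity therefore gives
$$
\mathbb E\chi^2(X)\le C\int\min(1,|t\zeta|)^{2K}(1+|\zeta|)^{-2-\kappa'}d\zeta\le Ct^{1+\kappa'}.
$$
Take $t=n^{-1/(1+\kappa')}$.

*Step 3. The upper bound.* Let $\varepsilon$ be the claimed rate and write $F(y)=F_{g^*}(y|0)$. Let $G$ be a smooth distribution function of a law on $[-1,1]$. Put $r_k=2^k\varepsilon$ for $0\le k\le k_1$, where $r_{k_1}\in[1,2)$. For fixed $y$, define
$$
f_k(z)=G\Big(\frac{y-z}{r_k}\Big)-1_{\{k<k_1\}}G\Big(\frac{y-z}{r_{k+1}}\Big).
$$
The sum telescopes, so $|\sum_k\mathbb Ef_k(g^*(0,\eta))-F(y)|\le C\varepsilon$.

Set $\gamma=1/(2d\beta)$, $J=\lceil2/\gamma\rceil$ and
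$$
h_k=\min\{\varepsilon^{1/\beta}r_k^\gamma,\ \varepsilon^\gamma r_k^{1-\gamma}\}\le r_k.
$$
Estimate the $k$th term by a least squares polynomial fit of degree $J$ to the values $f_k(Y_i)$ with $|X_i|\le h_k$. Let $\hat F(y)$ be the sum of the fitted values at zero.

Apply Bernstein's inequality to the entries of the Gram matrix. With probability at least $1-Ce^{-cnh_k^d}$, the $k$th fit has at most $Cnh_k^d$ nonzero weights, each at most $C/(nh_k^d)$ in absolute value. Condition on a design for which this holds for all $k$.

Drop the index $k$. Outside a set of $\eta$ of probability at most $Cr$, the function $f(g^*(\cdot,\eta))$ vanishes on $|x|\le h$. For $\eta$ in this set, replace $g^*(\cdot,\eta)$ by its Taylor polynomial, and then Taylor expand the composition. This approximates $f(g^*(\cdot,\eta))$ by a polynomial of degree at most $J$, with error $C\{h^\beta/r+(h/r)^J\}$. Consequently,
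$$
|\text{bias}|\le C\{h^\beta+r(h/r)^J\}\le C\varepsilon(r^\gamma+\varepsilon/r),
$$
$$
\text{variance}\le \frac{Cr}{nh^d}\le C\varepsilon^2\{r^\gamma+(\varepsilon/r)^{1/2}\}.
$$
The last inequality follows from $n\varepsilon^{d+1}\ge1$ when $d\ge2$ and $h=\varepsilon^\gamma r^{1-\gamma}$. In the other cases it follows from $n\varepsilon^{2+d/\beta}\ge1$. It also shows that $nh^d\ge c/\varepsilon$, so the excluded designs are negligible.

The biases and standard deviations sum geometrically. Hence the conditional mean squared error of $\hat F(y)$ is at most $C\varepsilon^2$. Define $\hat Q=-B+\int_{-B}^B1\{\hat F(y)<\tau\}\,dy$. By Lemma 1(a) and Chebyshev's inequality,
$$
\mathbb E|\hat Q-Q_{g^*}(0)|\le C\varepsilon+\int_{-B}^B\min\Big\{1,\frac{C\varepsilon^2}{|y-Q_{g^*}(0)|^2}\Big\}dy\le C\varepsilon.\qquad∎
$$

## C Supporting lemmas and proof of Proposition 1

The complexity of a semialgebraic set means the number and degrees of the polynomials defining it. We use four standard facts.

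**(F1)** Semialgebraic sets have cylindrical decompositions into smooth cells, compatible with any finite family of semialgebraic sets, with complexity bounded in terms of the input complexity. The frontier $\overline A\setminus A$ has smaller dimension than $A$. A polynomial map sends the set where its rank is below $m$ to a set of dimension below $m$ (Bochnak et al., 1998, Chapters 2 and 9).

**(F2)** A semialgebraic set of dimension at most $k$, inside a ball of radius $s$, can be covered by $C(s/w)^k$ balls of radius $w\le s$. The constant depends only on the complexity and the ambient dimension (Yomdin and Comte, 2004, Chapter 5).

**(F3)** If $P$ is a polynomial of degree at most $k$ and $A$ is a measurable subset of a ball $\mathbb B\subset\mathbb R^d$, then $\sup_{\mathbb B}|P|\le(4d|\mathbb B|/|A|)^k\sup_A|P|$ (Brudnyi and Ganzburg, 1973).

**(F4)** Let $\Phi$ and $A$ be real functions on a ball in $\mathbb R^k$, with $A$ supported in a fixed smaller ball. Suppose that $z_*$ is a critical point in the smaller ball, with Hessian signature $\varsigma$, and that $|\nabla\Phi(z)|\ge c|z-z_*|$. Then, for $|\xi|\ge1$,
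$$
\int Ae^{i\xi\Phi}=|\xi|^{-k/2}e^{i\pi\varsigma\operatorname{sgn}(\xi)/4}\Big\{e^{i\xi\Phi(z_*)}\sum_{l<K}A_l(i\xi)^{-l}+O(|\xi|^{-K})\Big\}.
$$
The real coefficients $A_l$ are smooth functions of finitely many derivatives of $A$ and $\nabla\Phi$ at $z_*$. The remainder is uniform under bounds on finitely many such derivatives on the ball. The number of derivatives depends only on $(K,k)$ (Hörmander, 1990, Theorem 7.7.5, with conjugation for $\xi<0$).

The first lemma says that a polynomial map is regular away from a set of values of dimension $m-1$. Put $L_0=\sqrt{dm}$.

**Lemma 2.** *Let $m<d$. Let $a:I\to\mathbb R$ and $b:I\to\mathbb B(0,1)\subset\mathbb R^d$ be polynomial maps of degree at most $D$ on an open cube $I\subset[0,1]^m$. Fix $J\ge2$ and $\sigma>0$. There is a semialgebraic set $Z\subset\overline{b(I)}$ of dimension at most $m-1$ with the following property.*

*Whenever $\operatorname{dist}(p,Z)>4L_0\varrho$, the set $\{\eta:|b(\eta)-p|<\varrho\}$ is covered by disjoint sheets $\theta(\mathbb B(\Pi p,\varrho))$. For each sheet, $\Pi$ is a projection onto $m$ coordinates, $\Pi\circ b\circ\theta$ is the identity, $\|\nabla(b\circ\theta)\|_{\rm op}\le L_0$, and*
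$$
|\nabla^k\theta|\le C\varrho^{-k},\qquad|\nabla^k(b\circ\theta)|\le C\varrho^{1-k}\qquad(1\le k\le J).
$$
*Each sheet also satisfies one of the following, for $1\le k\le J$:*

*(i) $|\partial_j(a\circ\theta)|\le\sigma$ for all $j$, and $|\nabla^k(a\circ\theta)|\le C\sigma\varrho^{1-k}$;*

*(ii) for some $j$, $|\partial_j(a\circ\theta)|>\sigma$ and $|\nabla^k\{1/\partial_j(a\circ\theta)\}|\le C\sigma^{-1}\varrho^{-k}$.*

*Here $C$ depends only on $(d,m,J)$. The number of sheets and the complexity of $Z$ are bounded in terms of $(d,m,J,D)$.*

*Proof.* Partition the set where $\nabla b$ has rank $m$ according to the first coordinate projection $\Pi$ that maximizes $|\det\nabla(\Pi b)|$. On each part, $\Pi b$ has finite fibers. Apply (F1) to its graph. Up to a set of dimension below $m$, the part becomes a disjoint union of boundedly many sets $\theta(\Omega)$, where $\Omega$ is open and $\theta$ is a smooth semialgebraic section of $\Pi b$. By Cramer's rule, the entries of $\nabla(b\circ\theta)$ are at most one in absolute value.

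Refine the decomposition so that each inequality $|\partial_j(a\circ\theta)|>\sigma$ holds everywhere or nowhere on each $\Omega$. Consider the components of $\theta$, $\nabla(b\circ\theta)$ and $\nabla(a\circ\theta)$, together with $1/\partial_j(a\circ\theta)$ where that inequality holds. Refine again so that all their partial derivatives up to order $J+1$ have constant sign.

Let $Z$ be the union of the image under $b$ of all discarded points, including those of rank below $m$, and the frontiers of the graphs $b(\theta(\Omega))$. By (F1), it has the stated dimension and complexity.

Suppose one of these graphs contains a point $p_1$ with $|p_1-p|<\varrho$. Then $\mathbb B(\Pi p_1,3\varrho)\subset\Omega$. Otherwise, the segment from $\Pi p_1$ to the nearest point of $\partial\Omega$ would lift to a path of length at most $3L_0\varrho$ ending in $Z$, contrary to the assumption on $p$. In particular, $\mathbb B(\Pi p,2\varrho)\subset\Omega$.

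Finally, if $f''$ has constant sign on $[-r,r]$, then $|f'(0)|\le2\sup|f|/r$. Apply this repeatedly in coordinate directions, with $r=\varrho/J$, to the functions listed above. This gives the derivative bounds on $\mathbb B(\Pi p,\varrho)$. ∎

The second lemma says that a short sum of waves cannot concentrate at a point, even when its terms cancel.

**Lemma 3.** *Given an integer $K\ge1$ and $\gamma\in(0,1)$, there are $\nu\in(0,\gamma]$ and $J_0$ such that the following holds for large $\lambda$. Let*
$$
V(q,t)=\sum_{j=1}^Ne^{it\varphi_j(q)}P_j(q,t),\qquad q\in\mathbb B(0,1)\subset\mathbb R^d,\quad N\le\lambda^\nu.
$$
*Suppose each $\varphi_j$ is real, with derivatives of orders $1,\dots,J_0$ bounded by $\lambda^2$. Suppose each $P_j$ is a polynomial in $t$ of degree at most $K$, with coefficients bounded in $C^{J_0}$ by a fixed constant. Then*
$$
|V(0,1)|\le C\lambda^\gamma\Big(\int_{|q|\le1}\int_{|t|\le\lambda^\gamma}|V|^2\,dt\,dq\Big)^{1/2}+C\lambda^{-K}.
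$$

*Proof.* Put $\epsilon=\gamma/(d+4)$ and $r=\lambda^{-\epsilon}$. Choose an integer $D\ge(2K+10)/\epsilon$, and set $J_0=D+1$ and $\nu=\epsilon/(2D+1)$.

We use only $q\in\mathbb B=\mathbb B(0,r)$. There, replace the phases and coefficients by their Taylor polynomials of degree $D$. For $|t|\le\lambda^\gamma$, this changes $V$ by $O(\lambda^{-K-6})$, which is harmless.

Link $j$ and $k$ if $\sup_{\mathbb B}|\varphi_j-\varphi_k|\le r/N$, and call the connected components clusters. Let $V_{\mathcal C}$ be the sum over a cluster $\mathcal C$, and fix $j_0\in\mathcal C$. All phases in $\mathcal C$ are within $r$ of $\varphi_{j_0}$. Expanding the exponentials shows that
$$
e^{-i\varphi_{j_0}(q)}V_{\mathcal C}(q,1)=P_{\mathcal C}(q)+O(\lambda^{-K-2})\quad\text{on }\mathbb B,\tag{5}
$$
where $P_{\mathcal C}$ is a polynomial of degree at most $D^2+D$.

Put $\Delta=(8dN^2)^{-D}r/N\ge c\lambda^{-2\epsilon}$. By (F3), two unlinked phases differ by less than $\Delta$ on at most a fraction $1/(2N^2)$ of $\mathbb B$. So, on at least half of $\mathbb B$, phases from different clusters are at least $\Delta$ apart.

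Fix such a $q$. Take the indicator of the $\Delta/2$-neighborhood of $\{\varphi_j(q):j\in\mathcal C\}$ and mollify it at radius $\Delta/4$. The result $\omega$ equals one near the phases in $\mathcal C$ and zero near all the others. Write $\omega(y)=\int k(t)e^{ity}dt$. Then $|k(t)|\le C_LN\Delta(1+\Delta|t|)^{-L}$ for every $L$.

All derivatives of $\omega$ vanish at the phases, so
$$
V_{\mathcal C}(q,1)=\int k(t)V(q,1+t)\,dt .
$$
The range $|t|>\lambda^{3\epsilon}$ contributes $O(\lambda^{-K-2})$ for large $L$. Therefore
$$
|V_{\mathcal C}(q,1)|\le CN\Big(\int_{|t|\le\lambda^\gamma}|V(q,t)|^2dt\Big)^{1/2}+C\lambda^{-K-2}.
$$
By Markov's inequality, on at least a quarter of $\mathbb B$ this bound holds and the integral is at most four times its average over $\mathbb B$. Now (5) and (F3) extend the resulting bound to $q=0$. Sum over the clusters and use $N^2r^{-d/2}\le\lambda^\gamma$. ∎

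### Proof of Proposition 1

We may assume that $\delta<1$ and $\lambda$ is large. Choose the parameters in this order:

1. $\alpha\in(0,1/8)$, small in terms of $(d,m,\delta)$;
2. an integer $K\ge(d+10)/\alpha$, and $\gamma=\alpha/(2K+m+3)$;
3. $\nu$ and $J_0$ from Lemma 3, and then $J$ large in terms of $(K,J_0,d,m)$;
4. a large constant $R$ and a small dyadic constant $s_0$;
5. $\beta_0$, large in terms of $(J,\nu,d,m)$.

It suffices to treat $\beta=\beta_0$. Put $\rho=\lambda^{-1/2}$, and let $w$ be the dyadic number in $[\lambda^\alpha\rho,2\lambda^\alpha\rho)$.

*Step 1. Polynomial approximation.* Write each generator as
$$
a(\eta)+b(\eta)\cdot x+x^\top W(x,\eta)x .
$$
Dividing both generators by a constant only rescales $\zeta$. This is harmless, because we use only $|\zeta|\le\lambda^{1+\gamma}$. We may thus assume that $|b|\le1/2$ and that $W$ is smaller than any prescribed constant depending on $(d,m)$.

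Split $[0,1]^m$ into $N\asymp\lambda^{\nu/2}$ equal cubes. On each, replace $a$ and $b$ by their Taylor polynomials of maximal order. For large $\beta_0$, this changes $\Gamma$ by $O(\lambda^{-d-10})$ on $|\zeta|\le\lambda^2$, which does not affect the claim. Now $\Gamma$ is a signed sum of $2N$ integrals to which Lemma 2 applies.

Let $\mathcal S$ be the union of the $2N$ slope sets $b(I)$, and let $E$ be its $2w$-neighborhood. For dyadic $s\in[w,s_0]$, let $Z_s$ be the union of the sets given by Lemma 2 with $\sigma=(2L_0+2)s$.

Assign $p\in E$ to $E_s$ if $s$ is the largest of these scales with $\operatorname{dist}(p,Z_s)>5L_0Rs$. If there is no such scale, assign $p$ to $E_*$. Let $\chi_s$ and $\chi_*$ be the indicators of these sets convolved with a smooth probability density rescaled to radius $w$. Denote their supports by $S_s$ and $S_*$.

For $s<s_0$, the set $S_s$ lies within $Cs$ of $Z_{2s}$. By (F2), it is covered by $CNs^{1-m}$ balls of radius $s$. The same is trivially true for $s=s_0$. Likewise, $S_*$ lies within $Cw$ of $Z_w$. Applying (F2) also to $\mathcal S$ gives, for every $p$,
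$$
|S_s\cap\mathbb B(p,s)|\le CNs^mw^{d-m},\qquad|S_s|\le CN^2sw^{d-m},\qquad|S_*|\le CNw^{d-m+1}.\tag{6}
$$

*Step 2. An inversion formula.* Define
$$
T_s(p,\zeta)=\int\phi(x/s)e^{-i\zeta(p\cdot x+|x|^2/2)}\Gamma(x,\zeta)\,dx .
$$
Plancherel's identity gives
$$
\int|T_s(p,\zeta)|^2dp\le C|\zeta|^{-d}\|\Gamma(\cdot,\zeta)\|^2.\tag{7}
$$
We claim that
$$
\Gamma(0,\lambda)=\Big(\frac\lambda{2\pi}\Big)^d\int\Big\{\chi_*(p)T_w(p,\lambda)+\sum_s\chi_s(p)T_s(p,\lambda)\Big\}dp+O(\lambda^{-5}).\tag{8}
$$

For every $L$, we have $|\int\chi_s(p)e^{-i\lambda p\cdot x}dp|\le C_L(\lambda w|x|)^{-L}$, and the same holds for $\chi_*$. This is smaller than any power of $1/\lambda$ when $|x|\ge\rho/2$. We may therefore replace every transform in (8) by $T_\rho$.

Fourier inversion gives $\Gamma(0,\lambda)=(\lambda/2\pi)^d\int T_\rho(p,\lambda)\,dp$, and the cutoffs sum to one within distance $w$ of $\mathcal S$. Substituting $x=\rho z$ and integrating by parts bounds the contribution of one $\eta$ to $T_\rho$ by
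$$
C\rho^d(1+\lambda\rho|p-b(\eta)|)^{-J}.
$$
The omitted values of $p$ thus contribute at most $C(\lambda\rho w)^{d-J}=O(\lambda^{-5})$. This proves (8).

*Step 3. A local bound.* We show that, for $p_0\in S_s$,
$$
|T_s(p_0,\lambda)|^2\le C\lambda^{\alpha-\gamma}s^{-d}\int_{|t|\le\lambda^\gamma}|t|^d\int_{\mathbb B(p_0,s)}|T_s(p,\lambda t)|^2\,dp\,dt+C\lambda^{-2d-20}.\tag{9}
$$

Put $x=sz$, $p=p_0+sq$ with $|q|\le1$, and $\xi=\zeta s^2$. Then $s^{-d}T_s$ is a signed sum of integrals $\iint\phi(z)e^{i\xi\Phi}dz\,d\eta$, where
$$
\Phi=\frac{a(\eta)}{s^2}+(\tilde b-q)\cdot z+z^\top W(sz,\eta)z-\frac{|z|^2}2,\qquad\tilde b=\frac{b(\eta)-p_0}s .
$$
Where $|\tilde b|\ge4$ and $|z|\le1$, we have $|\nabla_z\Phi|\ge1$, and the higher $z$-derivatives are bounded. Integration by parts lets us insert the factor $\phi(\tilde b/8)$, with an error $O(|\xi|^{-K-(d+m)/2})$ for $|\xi|\ge1$.

Since $\operatorname{dist}(p_0,Z_s)>4L_0Rs$, Lemma 2 applies with $\varrho=Rs$. It splits the remaining integrals over at most $CN$ sheets. On each, substitute $\eta=\theta(\Pi p_0+sv)$. The new amplitude, including the Jacobian, has bounded derivatives and is supported in $\{|z|\le1,|v|\le8\}$. We discard sheets on which it vanishes. On the others, $|\tilde b|\le8+8L_0$ at $v=0$.

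On a sheet of type (ii), write $\partial_{v_j}\Phi=U_1+U_2$, where $U_1$ comes from $a/s^2$. On the support, $|U_1|>2L_0+2$ and, for large $R$, $|U_2|\le L_0+1$. Both $1/U_1$ and $U_2$ have bounded derivatives, so $1/\partial_{v_j}\Phi$ does too. Integration by parts in $v_j$ again gives $O(|\xi|^{-K-(d+m)/2})$.

On a sheet of type (i), let $L=\nabla_v\tilde b|_{v=0}$ and
$$
\mathsf M=\begin{pmatrix}-I_d&L\\L^\top&0\end{pmatrix}.
$$
Because $\Pi L=I_m$ and $\|L\|_{\rm op}\le L_0$, this matrix has signature $m-d$ and $\|\mathsf M^{-1}\|_{\rm op}\le C_1$. Also $|\nabla_{z,v}\Phi(0,0)|\le C_2$. Both constants depend only on $(d,m)$.

Put $R_1=4C_1C_2+10$. By Lemma 2, on the ball of radius $R_1$ the Hessian of $\Phi$ differs from $\mathsf M$ by at most $2\sup\|W\|_{\rm op}+C(s_0+1/R)$. Our choices make this less than $1/(2C_1)$. Hence $\nabla\Phi$ is bi-Lipschitz on the ball. By the contraction principle, it has exactly one zero there, within $2C_1C_2$ of the origin. This zero depends on $q$ with bounded derivatives, and (F4) applies uniformly.

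Now put $\mu=\lambda s^2\in[\lambda^{2\alpha},\lambda]$ and
$$
U(q,t)=t^K|\mu t|^{(d+m)/2}e^{-i\pi(m-d)\operatorname{sgn}(t)/4}s^{-d}T_s(p_0+sq,\lambda t).
$$
The preceding estimates, with $\xi=\mu t$, give
$$
U(q,t)=\sum_je^{it\mu\Phi_j(q)}\sum_{l<K}A_{jl}(q)(i\mu)^{-l}t^{K-l}+O(N\mu^{-K}).
$$
Here $j$ runs over the sheets of type (i), and $\Phi_j(q)$ is the critical value. The functions $\nabla\Phi_j$ and $A_{jl}$ are bounded in $C^{J_0}$. The formula also holds for $|\mu t|<1$, since both sides are then $O(N\mu^{-K})$.

There are at most $CN\le\lambda^\nu$ terms, so Lemma 3 yields
$$
|U(0,1)|\le C\lambda^\gamma\Big(\int_{|q|\le1}\int_{|t|\le\lambda^\gamma}|U|^2\Big)^{1/2}+C\lambda^{1-2\alpha K}.
$$
Divide by $\mu^{(d+m)/2}s^{-d}\ge1$, square, and use $|t|^{2K+m}\le\lambda^{\gamma(2K+m)}$. This gives (9).

*Step 4. Summation.* Integrate (9) over $p_0\in S_s$. Use the first bound in (6), the bound (7), and
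$$
\int_{|t|\le\lambda^\gamma}\|\Gamma(\cdot,\lambda t)\|^2dt\le2\lambda^\gamma H_\lambda^2 .
$$
We obtain
$$
\int_{S_s}|T_s(p,\lambda)|^2dp\le C\lambda^{\alpha-d}N(w/s)^{d-m}H_\lambda^2+C\lambda^{-2d-20}.
$$
Since $m<d$ and $w\le s$, we have $s(w/s)^{d-m}\le w$. The Cauchy–Schwarz inequality and the second bound in (6) therefore give
$$
\lambda^d\int\chi_s|T_s(p,\lambda)|\,dp\le C\lambda^{(d+\alpha)/2}N^{3/2}w^{(d-m+1)/2}H_\lambda+C\lambda^{-10}.
$$
Similarly, (7) and the third bound in (6) give
$$
\lambda^d\int\chi_*|T_w(p,\lambda)|\,dp\le C\lambda^{d/2}N^{1/2}w^{(d-m+1)/2}\|\Gamma(\cdot,\lambda)\|.
$$
There are $O(\log\lambda)$ scales, $N\le\lambda^\alpha$, and
$$
\lambda^{d/2}w^{(d-m+1)/2}\le C\lambda^{(d+m-1)/4+d\alpha}=C\lambda^{\kappa/2+d\alpha}.
$$
Substituting into (8), with $(d+3)\alpha\le\delta$, completes the proof. ∎
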